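\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\quad{\it Proof of #1:}\ }{\hfill$\blacksquare$\par\medskip}

\def\FF{\mathbb{F}}
\def\ZZ{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cS{\mathcal{S}}
\def\im{\mathop{\rm Im}}
\def\rank{\mathop{\rm rank}}

\begin{document}

\title{Classification of Node Operations\\ for Reduction of Active Attacks to Passive Attacks\\ in Secure Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear network, Eve gains no information by overwriting the edges that she wiretaps. We determine which other node operations admit such a reduction, for acyclic networks whose nodes apply operations from a fixed finite set, symbol by symbol, over a finite alphabet. The answer depends on a single obstruction, called a latch, whose presence can be tested in polynomial time. Without a latch, every active attack on $r$ edges is simulated by a passive attack on $O(r)$ edges. With a latch, for every $r$, some network has a code that is perfectly secure against all passive attacks on $r$ edges and is completely broken by an active attack on two edges. When the alphabet is binary or the operations generate a Latin square, the first case holds exactly when the operations are affine over an abelian group. In general, the first case forces every edge to carry a function of one sum, in a fixed finite abelian group, of separately encoded source symbols. We also obtain Eve's worst-case gain per edge when the passive attack has to use the same edges.
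\end{abstract}

\section{Introduction}

Secure network coding protects a message sent from Alice to Bob against an adversary, Eve, who has access to some edges of the network. Cai and Yeung \cite{CY} constructed codes that leak nothing when Eve reads any $r$ edges. Such an attack is called passive. In an active attack, Eve also changes the symbols on her edges, hoping that the change makes a later edge more informative.

Hayashi, Owari, Kato, and Cai \cite{HOKC,HOKC2} showed that this hope fails when all node operations are linear. Their reduction theorem states that Eve's information under an active attack can be computed from her information under the passive attack on the same edges. The papers \cite{CH,H23} extended it to an adaptive choice of edges. To explain the role of linearity, the papers \cite{HOKC,HC} gave a binary code on the one hop relay network that uses the operation $Y_1(Y_2+1)$. It leaks half a bit under a passive attack and one bit under an active attack. They also constructed non-linear codes from anti-Latin squares, which were studied further in \cite{AHHS}. A related phenomenon is known for circuits. Security against probing \cite{ISW} needs additional protection when faults are allowed \cite{IPSW}, and a single fault can break concrete masked ciphers \cite{SIFA}.

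These studies give a sufficient condition and individual counterexamples. To our knowledge, the boundary between them has not been examined. Which node operations admit a reduction theorem? Further, a failure on the same edges might be harmless, because a code designed against somewhat more wiretapped edges might resist the active attack. For which operations is such a safety margin enough?

This paper answers both questions. We fix a finite alphabet and a finite set $\Omega$ of operations, and consider all acyclic networks built from $\Omega$. As in \cite{HOKC}, the intermediate nodes treat each transmission separately, while Alice and Bob may code across transmissions. Eve reads every edge that she overwrites. Our results concern the security of given codes, and make no claim about capacities.

First, we compare the two attacks on the same edges. We express Eve's worst-case gain per edge by an integer $\kappa(\Omega)$. The gain vanishes exactly when $\Omega$ satisfies the term condition, which defines abelian algebras in universal algebra \cite{FM}.

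Second, as the main result, we give the passive Eve additional edges and prove a dichotomy. The obstruction is a composition of operations that imitates $Y_1(Y_2+1)$ on five inputs, which we call a latch. When there is no latch, a constant factor in the number of edges is always enough, independently of the network, the code, and the block length. When there is a latch, no margin is enough, even against an active attack on two edges. In this sense, the counterexample of \cite{HOKC} shows the only mechanism of an unbounded failure.

Third, we clarify how much linearity is necessary. When the alphabet is binary or $\Omega$ generates a Latin square, only affine operations are free of latches. In general, non-linear sets without a latch exist. However, every edge then carries a function of one linear combination of bounded size of separately encoded source symbols. Finally, we show that the systematic anti-Latin squares of \cite{HOKC} have a latch in every order.

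The rest of this paper proceeds as follows. Section \ref{S2} gives the model and treats reduction on the same edges. Section \ref{S3} proves the dichotomy. Section \ref{S4} shows that a latch is harmful already in a single transmission. Section \ref{S5} discusses the necessity of linearity. Section \ref{S6} applies the results to concrete operations, and Section \ref{S7} concludes the paper.

\section{Formulation of network and reduction on the same edges}\label{S2}

\subsection{Network model and attack model}
Let $\cA$ be an alphabet with $d\ge2$ elements. Let $\Omega$ be a finite set of maps $\cA^j\to\cA$ with $1\le j\le k$. Forwarding is always allowed, so we regard the identity as a member of $\Omega$. The base of the logarithm is $2$.

An {\it $\Omega$-network} is a finite acyclic directed graph with a source node, Alice, and a sink node, Bob. Parallel edges are allowed. In one transmission, each edge carries an element of $\cA$. Alice chooses the symbols $X=(X_1,\ldots,X_m)$ on her outgoing edges, which are called source edges. Every other edge carries the value of a fixed member of $\Omega$ at symbols entering its tail.

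The network is used $n$ times. A {\it code} consists of a stochastic encoder from a uniform message $M$ to $X^n$ and a decoder for Bob. In all codes constructed below, Bob decodes without error when no symbol is changed.

Let $F$ be a set of edges. In the {\it passive attack} on $F$, Eve obtains the symbols $Y_F^n$ on $F$ and changes nothing. In an {\it active attack} on $F$, for each edge of $F$ and each transmission, she reads the symbol sent by the tail and supplies a symbol of her choice to the head. She may order these actions freely, except that she can read an edge only after she has supplied the symbols of that transmission on the upstream edges of $F$. Her {\it strategy} $\alpha$ decides each action from the symbols read so far. This is the wiretap and replacement model of \cite{HOKC}, and it contains both time orderings of the $n$ transmissions considered there.

We denote the list of the symbols read by $V(F,\alpha)$. It determines the supplied symbols. A randomized strategy is handled by conditioning on Eve's random numbers.

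\subsection{Description by terms}\label{S2B}
A {\it term} is an expression formed from variables and members of $\Omega$. We write $t(z,y)$ when its variables are divided into two tuples $z$ and $y$.

Fix a network, a set $F$, and an edge $e\in F$. We expand the symbol sent on $e$ backwards until we meet source edges or other edges of $F$. This gives a term $t_e(z,x)$, where $z$ lists the symbols supplied on $F$ and $x$ lists the source symbols. Eve reads $t_e(z,x)$ on $e$. The passive attack is the case $z=Y_F$.

Conversely, a term is {\it realized} by the following network. Each operation becomes a node. Each variable has one source edge, whose head forwards the symbol to all occurrences of the variable and to Bob. The output edge also ends at Bob. In particular, Bob receives all source symbols.

\subsection{Reduction on the same edges}
We define
\begin{align}
\kappa(\Omega):=\max_{t,a,b,h}\big|\{t(b,y)\mid y \hbox{ satisfies } t(a,y)=h\}\big|, \label{kappa}
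\end{align}
where $t(z,y)$ is a term, $a$ and $b$ are values of $z$, and $h\in\cA$. The equality $\kappa(\Omega)=1$ means that every term satisfies
\begin{align}
t(a,y)=t(a,y')\ \Longrightarrow\ t(b,y)=t(b,y'). \label{TC}
\end{align}
This is the classical {\it term condition} \cite{FM}.

\begin{theorem}\label{T1}
Let $\kappa=\kappa(\Omega)$.

(i) For every $\Omega$-network, code, set $F$, and strategy $\alpha$,
\begin{align}
I(M;V(F,\alpha))\le I(M;Y_F^n)+n|F|\log\kappa. \label{gain}
\end{align}
When $\kappa=1$, $V(F,\alpha)$ is a function of $Y_F^n$.

(ii) There is an integer $s$ with the following property. For every $N$, there exist an $\Omega$-network, a code with $n=1$ and $\kappa^N$ messages, and a set $F$ of at most $N+s$ edges such that $Y_F$ is constant and an active attack on $F$ recovers $M$.
\end{theorem}

Thus, the coefficient $\log\kappa$ in \eqref{gain} is optimal for every $\Omega$.

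\begin{proof}
(i) Fix the value of $Y_F^n$ and the symbols that Eve has read up to some time. Her next symbol is $t_e(b,x)$, where $x$ is the input of the relevant transmission and $b$ is determined by the fixed data. The input satisfies $t_e(a,x)=h$, where $a$ and $h$ are determined by $Y_F^n$. Hence, the next symbol has at most $\kappa$ possible values. Therefore, $V(F,\alpha)$ takes at most $\kappa^{n|F|}$ values for each value of $Y_F^n$, which gives both claims.

(ii) Take $t,a,b,h$ attaining \eqref{kappa}, and take $y^1,\ldots,y^\kappa$ such that $t(a,y^j)=h$ and the values $t(b,y^j)$ are distinct. Let $s$ be the length of $z$. We realize $N$ copies of $t$ with a common $z$ and separate $y$. For the message $(j_1,\ldots,j_N)$, Alice sets $z=a$ and gives $y^{j_i}$ to the $i$-th copy. Let $F$ consist of the source edges of $z$ and the $N$ output edges. Then $Y_F$ is constant. Replacing $a$ by $b$, Eve learns every $j_i$.
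\end{proof}

\section{Reduction with additional wiretapped edges}\label{S3}

\subsection{Latch and dichotomy theorem}
The code of Theorem \ref{T1} (ii) is secure only for one set $F$. Now, we consider codes that are secure against all sets of a given size, as in \cite{CY}. Here, a violation of \eqref{TC} matters only when its effect can be stored and passed on.

\begin{definition}
A term $t(w,z,y)$, where $w$ is a single variable, is called a {\it latch} when there exist $h,u,v\in\cA$ with $u\ne v$, values $a,b$ of $z$, and values $y^0,y^1$ of $y$ satisfying the following conditions.
\begin{description}
\item[(A1)] $t(h,a,y^0)=t(h,a,y^1)=h$.
\item[(A2)] $t(u,b,y^0)=u$, $\ t(u,b,y^1)=v$, and $\ t(v,b,y^0)=v$.
\end{description}
The tuple $z$ may be empty. We say that $\Omega$ {\it has a latch} when some term is a latch.
\end{definition}

We regard $w$ as a state. Under (A1), the state ignores the input $y$. Under (A2), the input $y^1$ moves the state from $u$ to $v$, and the input $y^0$ keeps both states. We put
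\begin{align}
C:=(k+1)(k+2)^{L},\qquad L:=(2d)^d .
\end{align}

\begin{theorem}[Dichotomy Theorem]\label{T2}
(i) Assume that $\Omega$ has no latch. For every $\Omega$-network and every set $F$, there is a set $F^*$ of at most $(C+1)|F|$ edges such that $V(F,\alpha)$ is a function of $Y_{F^*}^n$ for every $n$ and every strategy $\alpha$. Hence, every code satisfies
\begin{align}
I(M;V(F,\alpha))\le I(M;Y_{F^*}^n).
\end{align}

(ii) Assume that $\Omega$ has a latch. For every integer $r\ge1$ and every $\epsilon>0$, there exist an $\Omega$-network, a block length $n$, and a code with at least $(1-\epsilon)n$ message bits satisfying the following conditions.
\begin{description}
\item[(B1)] $I(M;Y_F^n)=0$ for every set $F$ of at most $r$ edges.
\item[(B2)] Eve recovers $M$ with probability one by overwriting one edge with a constant symbol and reading one other edge.
\end{description}
\end{theorem}

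The number two in (B2) is the smallest possible, because the symbols read on a single edge do not depend on the symbols supplied on it. Table \ref{TB} summarizes Theorems \ref{T1} and \ref{T2}. A latch violates \eqref{TC}, so its three rows cover all cases. Section \ref{S6} shows that all of them occur.

\begin{table}[htb]
\caption{Simulation of active attacks on $r$ edges in all $\Omega$-networks}\label{TB}
\centering
\begin{tabular}{|l|c|c|}\hline
Node operations & by the same $r$ edges & by additional edges\\ \hline\hline
$\kappa(\Omega)=1$ & possible & not needed\\ \hline
$\kappa(\Omega)>1$, no latch & impossible & $(C+1)r$ edges suffice\\ \hline
latch & impossible & no bound, even for $r=2$\\ \hline
\end{tabular}
\end{table}

\begin{remark}[Test for a latch]
Fix $h$ and $u\ne v$. Consider the subset of $\cA^5$ consisting of $(h,h,u,u,v)$ and all vectors $(a,a,b,b,b)$ and $(a,b,a,b,a)$ with $a,b\in\cA$. A latch with these $h,u,v$ exists if and only if $(h,h,u,v,v)$ belongs to the closure of this subset under the componentwise action of $\Omega$. The closure is reached in at most $d^5$ rounds, and an operation with $j$ arguments is applied at most $d^{5j}$ times per round. Hence, the test takes polynomial time in the total size of the operation tables.
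\end{remark}

To prove Theorem \ref{T2}, we prepare four lemmas.

\subsection{Witnesses and their supports}
A {\it tree} is a term in which no variable occurs twice. Any term becomes a tree when we distinguish the occurrences of its variables. We draw a tree with the variables as leaves at the bottom. Each leaf and each operation has one edge going upwards. The last one, the root edge, ends at an additional vertex. An assignment to the leaves gives a value to every edge.

A {\it configuration} of a tree $t$ is a division $t(z,y)$ of its leaves together with two values $a,b$ of $z$. A {\it witness} for it is a pair $(y,y')$ with $t(b,y)\ne t(b,y')$. The {\it support} of the witness is the set of edges whose values under $(a,y)$ and $(a,y')$ differ. It is nonempty because $y\ne y'$. By definition, a set $J$ of edges meets the supports of all witnesses if and only if $t(b,y)$ is a function of the values on $J$ under $(a,y)$.

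\begin{lemma}\label{L1}
Let $\Gamma$ be a set of configurations of a tree, and let $N\ge0$ be an integer. Either some set of at most $(k+1)N$ edges meets the supports of all witnesses for all members of $\Gamma$, or there are $N+1$ such witnesses whose supports are connected and pairwise vertex-disjoint.
\end{lemma}

\begin{proof}
First, every support contains a connected support of a witness for the same configuration. Indeed, let $D_1,\ldots,D_s$ be the connected components of the support of $(y,y')$. Let $y^{(j)}$ agree with $y'$ on the leaves belonging to $D_1,\ldots,D_j$, and with $y$ on the other leaves. At each operation, all incident edges of the support lie in one component. Hence, by induction from the leaves, $(a,y^{(j)})$ gives the same values as $(a,y')$ on $D_1\cup\cdots\cup D_j$, and the same values as $(a,y)$ on all other edges. Since $y^{(0)}=y$ and $y^{(s)}=y'$, some pair $(y^{(j-1)},y^{(j)})$ is a witness. Its support is $D_j$.

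Next, we use the classical greedy argument for subtrees. Select a connected support whose top vertex is farthest from the root. Every connected support that shares a vertex with it contains this top vertex. Discard all supports containing that vertex, and repeat. The selected supports are vertex-disjoint. If at most $N$ are selected, the edges incident to their top vertices form the required set.
\end{proof}

\subsection{Construction of latches}
Let $\sigma(w,x)$ be a term with a distinguished variable $w$. Each value of $x$ defines a map $\sigma_x:=\sigma(\cdot,x)$ on $\cA$. A {\it word of length $\ell$} is a composition of $\ell\ge1$ such maps, and $\cS$ denotes the semigroup of all words. The {\it cascade} of $\ell$ copies of $\sigma$ is the term in which the output of each copy is the variable $w$ of the next copy. The words of length $\ell$ are obtained from it by fixing the other variables separately in each copy.

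The rank of a map is the size of its image. A map $f$ is idempotent when $f\circ f=f$. For every map $f$ on $\cA$, the power $f^{d!}$ is idempotent. Comparing idempotent maps that come from one term is a standard technique for finite algebras \cite{HM,Kearnes}, and the next lemma is an instance of it.

\begin{lemma}\label{L2}
Assume that $\Omega$ has no latch. Then every idempotent element of $\cS$ and every word of length greater than $d^d$ has the minimum rank in $\cS$.
\end{lemma}

\begin{proof}
Let $f\in\cS$ be idempotent, let $s\in\cS$, and put $g:=(f\circ s\circ f)^{d!}$. Then $\im g\subset\im f$. Since $f$ and $g$ are idempotent, they are words of a common length. Suppose that $u\in\im f\setminus\im g$, and put $v:=g(u)$. Then
\begin{align*}
f(v)=g(v)=v,\qquad f(u)=u,\qquad g(u)=v .
\end{align*}
Thus, the cascade is a latch with $h=v$ and empty $z$, where $y^0$ gives $f$ and $y^1$ gives $g$. This contradiction shows $\rank f=\rank g\le\rank s$.

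In a word $s_\ell\circ\cdots\circ s_1$ with $\ell>d^d$, two of the maps $p_i:=s_i\circ\cdots\circ s_1$ coincide. Hence, $p_i=s\circ p_i$ for some $i$ and some $s\in\cS$. Then $p_i=s^{d!}\circ p_i$ has the minimum rank, and so does the whole word.
\end{proof}

\begin{lemma}\label{L3}
Assume that a term $\sigma(w,z,y)$ and values $h,u,a,b,y^0,y^1$ satisfy the following conditions, where $v_j:=\sigma(u,b,y^j)$.
\begin{description}
\item[(C1)] $\sigma(h,a,y^0)=\sigma(h,a,y^1)$.
\item[(C2)] For every $\ell$, there are words $\pi,\pi',\theta$ of length $\ell$ with $h\in\im\pi$, $u\in\im\pi'$, and $\theta(v_0)\ne\theta(v_1)$.
\end{description}
Then $\Omega$ has a latch.
\end{lemma}

\begin{proof}
Suppose that $\Omega$ has no latch, and take $\ell>d^d$. By Lemma \ref{L2}, the words $\pi,\pi',\theta$ have the minimum rank. Hence, every element of $\cS$ is injective on each of their images. For $j=0,1$, define
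\begin{align*}
\lambda_j:=\pi\circ\theta\circ\sigma_{a,y^j},\qquad
\mu_j:=\pi'\circ\theta\circ\sigma_{b,y^j}.
\end{align*}
Then $\lambda_0$ permutes $\im\pi$, and $\mu_0$ permutes $\im\pi'$. Their $d!$-th powers are the identity on these sets. Condition (C1) gives $\lambda_0(h)=\lambda_1(h)$. Since $\pi'$ is injective on $\im\theta$, we have $\mu_0(u)\ne\mu_1(u)$.

Let $t(w,\bar z,y)$ be the cascade of $d!(2\ell+1)$ copies of $\sigma$, where $y$ belongs to the first copy and $\bar z$ lists all remaining variables. There are values $\bar a,\bar b$ of $\bar z$ such that
\begin{align*}
t(\cdot,\bar a,y^j)=\lambda_0^{d!-1}\circ\lambda_j,\qquad
t(\cdot,\bar b,y^j)=\mu_0^{d!-1}\circ\mu_j\qquad(j=0,1).
\end{align*}
Since $h\in\im\pi$, Condition (A1) holds. The map $t(\cdot,\bar b,y^0)$ fixes every point of $\im\pi'$, including $u$ and $v:=t(u,\bar b,y^1)$. Finally, $v\ne u$ because $\mu_0^{d!-1}$ is injective on $\im\pi'$. Thus, $t$ is a latch, which is a contradiction.
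\end{proof}

\subsection{Analysis without latch}
The following lemma is the core of this paper. Its set $J(t)$ works for all configurations simultaneously.

\begin{lemma}\label{L4}
Assume that $\Omega$ has no latch. Every tree $t$ has a set $J(t)$ of at most $C$ edges with the following property. For every division $t(z,y)$ of the leaves, if $(a,y)$ and $(a,y')$ give the same values on $J(t)$, then $t(b,y)=t(b,y')$ for every $b$.
\end{lemma}

\begin{proof}
Suppose that no such set exists. We apply Lemma \ref{L1} to all configurations with $N=(k+2)^L$. This gives $N+1$ witnesses with connected and vertex-disjoint supports, which we call blocks.

\noindent{\bf Step (1): Choice of a path.}\quad
Let $\nu(e)$ be the number of blocks all of whose edges lie strictly below the edge $e$. The root edge has $\nu\ge N$, and the edge of a leaf has $\nu=0$. At most one block contains a given vertex. Hence, when $e$ leaves an operation, some edge $e'$ entering that operation satisfies $\nu(e')\ge(\nu(e)-1)/k$.

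Assume that $\nu(e)\ge(k+2)^j$ with $j\ge1$. We descend from $e$ along such edges until we first reach an edge $e'$ with $\nu(e')\le\nu(e)-2$. The preceding edge has $\nu\ge\nu(e)-1$, so that
\begin{align*}
\nu(e')\ge\frac{\nu(e)-2}{k}\ge(k+2)^{j-1}.
\end{align*}
Starting from the root edge, we obtain $L+1$ edges on one path such that $\nu$ decreases by at least $2$ from each to the next.

\noindent{\bf Step (2): Choice of a repeatable segment.}\quad
Let $R_e\subset\cA$ be the set of values that the edge $e$ can take. We write $s\sim_e s'$ when the values $s$ and $s'$ on $e$ give the same root value for every assignment to the leaves not below $e$. This is an equivalence relation on $\cA$. There are at most $2^dd^d=L$ pairs $(R_e,\sim_e)$. Hence, two of the edges of Step (1), a lower edge $e_-$ and an upper edge $e_+$, have the same pair $(R,\sim)$.

Let $\sigma(w,x)$ be the part of $t$ that computes the value on $e_+$ from the value $w$ on $e_-$ and the leaves $x$ lying below $e_+$ but not below $e_-$. Since the leaves are distinct variables, we have $R=\bigcup_x\sigma_x(R)$. Thus, every element of $R$ lies in the image of a word of any prescribed length. Also, if $s\not\sim s'$, then $\sigma_x(s)\not\sim\sigma_x(s')$ for some $x$. Thus, two inequivalent elements are separated by a word of any prescribed length.

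\noindent{\bf Step (3): Application of Lemma \ref{L3}.}\quad
At least two blocks lie strictly below $e_+$ but not strictly below $e_-$. One of them does not contain $e_-$. Since it is connected, it contains no edge below $e_-$. Let $(y^0,y^1)$ be its witness, for a configuration with values $a,b$. Then $y^0$ and $y^1$ differ only on leaves in $x$.

Let $h$ and $u$ be the values on $e_-$ under $(a,y^j)$ and $(b,y^j)$, respectively. They belong to $R$ and do not depend on $j$. We restrict $a,b,y^0,y^1$ to the leaves in $x$. Since $e_+$ is not in the block, (C1) holds. The values $v_0,v_1$ on $e_+$ under $(b,y^0)$ and $(b,y^1)$ lead to different root values, so that $v_0\not\sim v_1$. By Step (2), Condition (C2) holds. Lemma \ref{L3} gives a latch, which is a contradiction.
\end{proof}

\begin{proofof}{Theorem \ref{T2} (i)}
For $e\in F$, we regard the term $t_e(z,x)$ of Section \ref{S2B} as a tree. Each edge of this tree is a copy of an edge of the network, and it has the same value as that edge under the passive attack. Let $F^*$ consist of $F$ and the network edges corresponding to $J(t_e)$ for all $e\in F$. Then $|F^*|\le(C+1)|F|$.

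Assume that two inputs $x,x'$ give the same value of $Y_{F^*}$. They give the same value $a$ of $Y_F$, and $(a,x)$ and $(a,x')$ give the same values on $J(t_e)$. By Lemma \ref{L4}, $t_e(b,x)=t_e(b,x')$ for all $e\in F$ and all $b$. We apply this fact to each transmission. By induction on Eve's actions, two inputs with the same $Y_{F^*}^n$ give the same $V(F,\alpha)$.
\end{proofof}

\subsection{Analysis with latch}\label{S3E}
Take the cascade of $N$ copies of a latch with a common $z$. For $S\in\{0,1\}^N$, we give $y^{S_i}$ to the $i$-th copy. Conditions (A1) and (A2) imply the following properties, where $w$ is the state entering the first copy.
\begin{description}
\item[(D1)] When $(w,z)=(h,a)$, every copy outputs $h$. Hence, the value of each edge depends on at most one bit $S_i$.
\item[(D2)] When $(w,z)=(u,b)$, the final output is $u$ for $S=0$, and is $v$ for every $S$ of Hamming weight one.
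\end{description}
This attack changes several variables. Our first task is to reduce them to one.

\begin{proofof}{Theorem \ref{T2} (ii)}

\noindent{\bf Step (1): Reduction to one overwritten symbol.}\quad
We call a configuration {\it simple} when the pair $(a_i,b_i)$ is the same for all leaves in $z$. We claim that for every $\rho\ge1$, some tree has a simple configuration for which no $\rho$ edges meet all supports.

Suppose instead that $\rho$ edges suffice for every simple configuration. We show that $\rho^s$ edges suffice when the pairs $(a_i,b_i)$ take at most $s$ values. For $s=0$, the root edge suffices. For $s\ge1$, choose one of these values, let $z'$ be the leaves having it, and let $b'$ be obtained from $b$ by restoring $a$ on $z'$. Treating all leaves outside $z'$ as free variables, we find that $t(b,y)$ is a function of the values of $\rho$ edges under $(b',y)$. Each of these edges is the root edge of a subtree. Now treating $z'$ and $y$ as free variables, we find by induction that each of these values is a function of $\rho^{s-1}$ edges under $(a,y)$.

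Thus, $\rho^{d^2}$ edges suffice for every configuration. However, regard the above cascade as a tree, with the configuration given by $(h,a)$ and $(u,b)$. By (D2), comparing $S=0$ with the vectors of weight one gives $N$ witnesses. By (D1), no edge belongs to two of their supports. For $N>\rho^{d^2}$, this is a contradiction.

\noindent{\bf Step (2): Code construction.}\quad
By Step (1) and Lemma \ref{L1}, for every $n$, some tree has a simple configuration with $n$ witnesses $(y_i^0,y_i^1)$ whose supports are pairwise disjoint. We identify all leaves in $z$ with one variable, so that $a,b\in\cA$, and realize the resulting term.

Choose a generator matrix $B$ of a binary linear code of length $n$ and minimum distance greater than $r$. By the Gilbert--Varshamov bound, we can take at least $n-r\log(n+1)$ independent rows. This number is at least $(1-\epsilon)n$ for large $n$. Following the coset coding of Ozarow and Wyner \cite{OW}, Alice chooses $S\in\FF_2^n$ uniformly subject to $BS=M$. In the $i$-th transmission, she sends $z=a$ and $y=y_i^{S_i}$. Bob receives the source symbols, and hence recovers $S$ and $M$.

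\noindent{\bf Step (3): Analysis of the attacks.}\quad
Each network edge carries the value of an edge of the tree. Since the supports are disjoint, its $n$ symbols under a passive attack depend on at most one bit of $S$. Hence, $Y_F^n$ with $|F|\le r$ is a function of $r$ fixed bits of $S$. The vector $S$ is uniform, and no nonzero combination of the rows of $B$ is supported on these bits. Therefore, they are independent of $M$, which gives (B1).

When Eve overwrites the source edge of $z$ with $b$, the output edge carries $t(b,y_i^{S_i})$ in the $i$-th transmission. This symbol determines $S_i$, which gives (B2).
\end{proofof}

\section{Single shot setting}\label{S4}
The code of Theorem \ref{T2} (ii) uses many transmissions. A single transmission is enough when we allow Eve a small error and a few more edges.

\begin{theorem}\label{T3}
Assume that $\Omega$ has a latch. For every $r\ge1$ and $0<\epsilon<1/2$, there exist an $\Omega$-network with $O(r^2/\epsilon)$ edges and a code for one bit with $n=1$ such that (B1) holds and an active attack on at most $d(d-1)+1$ edges guesses $M$ with probability at least $1-\epsilon$. The implied constant depends only on $\Omega$.
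\end{theorem}

We use the relation between secret sharing and polynomial approximation due to Bogdanov, Ishai, Viola, and Williamson \cite{BIVW}, together with the following bound of Ehlich--Zeller and Rivlin--Cheney.

\begin{proposition}[see \cite{NS}]\label{P1}
Let a real polynomial $q$ satisfy $\beta_1\le q(j)\le\beta_2$ for $j=0,\ldots,N$, and $|q'(x)|\ge\gamma>0$ for some $x\in[0,N]$. Then $(\deg q)^2\ge\gamma N/(\gamma+\beta_2-\beta_1)$.
\end{proposition}

\begin{proofof}{Theorem \ref{T3}}
We connect $N:=\lceil2r^2/\epsilon\rceil$ copies of the network of the latch as in Section \ref{S3E}. Among the variables $(w,z)$, those having the same pair of values under $(h,a)$ and $(u,b)$ share one source edge. Alice sends $(h,a)$. Eve changes it to $(u,b)$ on at most $d(d-1)$ edges and reads the final output. Define $\varphi(S):=0$ when this output is $u$, and $\varphi(S):=1$ otherwise.

Let $\delta$ be the minimum of $\max_S|\varphi(S)-p(S)|$ over real polynomials $p$ of degree at most $r$. Suppose that $\delta<1/2-\epsilon$. The average of an optimal $p$ over the vectors of weight $j$ is a polynomial $q(j)$ of degree at most $r$. It satisfies $-1/2\le q(j)\le3/2$ for $j=0,\ldots,N$, and (D2) gives $q(1)-q(0)>2\epsilon$. Proposition \ref{P1} yields $r^2\ge\epsilon N/(1+\epsilon)>r^2$. Hence, $\delta\ge1/2-\epsilon$.

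By linear programming duality, there is a real function $\psi$ on $\{0,1\}^N$ that is orthogonal to all polynomials of degree at most $r$ and satisfies $\sum_S|\psi(S)|=1$ and $\sum_S\psi(S)\varphi(S)=\delta$. Then $P_1:=2\max(\psi,0)$ and $P_0:=2\max(-\psi,0)$ are distributions with the same marginal on every $r$ bits. Alice draws $S$ from $P_M$. Their supports are disjoint, so Bob decodes correctly. Property (D1) gives (B1). Eve's guess $\varphi(S)$ is correct with probability $1/2+\delta\ge1-\epsilon$.
\end{proofof}

\section{Necessity of linearity}\label{S5}

\subsection{Binary alphabet and Latin squares}
We call $\Omega$ {\it affine} when $\cA$ has an abelian group structure such that every member of $\Omega$ is a group homomorphism $\cA^j\to\cA$ plus a constant. We say that $\Omega$ {\it generates a Latin square} when some term $x*y$ is bijective in each of its two variables. Such an operation is what a node needs to apply a one-time pad to a whole symbol.

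\begin{theorem}\label{T4}
Assume that $d=2$ or that $\Omega$ generates a Latin square. Then the following conditions are equivalent.
\begin{description}
\item[(E1)] $\Omega$ is affine.
\item[(E2)] $\kappa(\Omega)=1$.
\item[(E3)] $\Omega$ has no latch.
\end{description}
\end{theorem}

In the Latin square case, the implication from (E2) to (E1) is a special case of a theorem of Smith and Gumm \cite{Smith,Gumm}. We include its short proof for convenience.

\begin{proof}
Under (E1), every term is a homomorphism plus a constant, which gives \eqref{TC}. A latch violates \eqref{TC}. Hence, (E1) implies (E2), and (E2) implies (E3). Now, assume (E3).

\noindent{\bf Step (1): Binary case.}\quad
Suppose that $\omega\in\Omega$ is not affine over $\FF_2$. Its multilinear polynomial has a monomial containing two variables $w,y$. We fix the other variables so that the coefficient of $wy$ is $1$. Then, as a function of $w$, the operation is constant for one value of $y$ and bijective for the other. Thus, $\cS$ contains a map of rank one and the identity, which contradicts Lemma \ref{L2}.

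\noindent{\bf Step (2): Term condition in the Latin square case.}\quad
Suppose that $t(z,y)$ violates \eqref{TC}, and put $\sigma(w,z,y):=w*t(z,y)$. For any $h$ and $u$, Condition (C1) holds and $v_0\ne v_1$. All words are bijective, so that (C2) holds. This contradicts (E3) by Lemma \ref{L3}. Hence, (E2) holds.

\noindent{\bf Step (3): Construction of the group.}\quad
Condition \eqref{TC} also holds for terms containing constants, because constants can be included in $z$. Fix $c\in\cA$, and put $f(x):=x*c$ and $g(y):=c*y$. Their inverses are powers of $f$ and $g$. Hence, $x+y:=f^{-1}(x)*g^{-1}(y)$ is a term with constants. It is a Latin square with the identity element $0:=c*c$.

At $z=0$, the term $(x+z)+y$ has the same value for $(x,y)=(s,0)$ and $(0,s)$. Thus, \eqref{TC} gives $s+z=z+s$. At $z=0$, the term $(z+x)+y$ has the same value for $(s,s')$ and $(s+s',0)$. Thus, $+$ is associative, and $(\cA,+)$ is an abelian group. Finally, for $\omega\in\Omega$ and tuples $x,y,z$, the term $\omega(z+x)+\omega(y)$ at $z=0$ has the same value for $(s,0)$ and $(0,s)$. Therefore, $\omega(z+s)+\omega(0)=\omega(z)+\omega(s)$, which is (E1).
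\end{proof}

When $*$ is an abelian group operation and $c$ is its identity, the operation $+$ in Step (3) is $*$ itself. For example, let $p$ be a prime and assume that the nodes can add in $\FF_p$. Then any further operation that is not affine over $\FF_p$ leads to Theorem \ref{T2} (ii).

\subsection{General node operations}
Without the assumption of Theorem \ref{T4}, the operations need not be affine. Still, they can combine many inputs only in a linear way.

\begin{theorem}\label{T5}
Assume that $\Omega$ has no latch. There is a finite abelian group $G$, depending only on $d$ and $k$, such that the symbol on any edge of any $\Omega$-network, when no symbol is changed, has the form
\begin{align}
\Phi\big(f_1(X_1)+\cdots+f_m(X_m)\big) \label{sketch}
\end{align}
with maps $f_i:\cA\to G$ and $\Phi:G\to\cA$ that depend on the edge.
\end{theorem}

The point is that $G$ does not grow with $m$. Szegedy \cite{Szegedy} obtained a representation of this type over commutative monoids for functions of bounded communication complexity. Here, Lemma \ref{L4} supplies the cancellation needed for a group.

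\begin{proof}
We expand the edge into a tree $t$ whose leaves are copies of source edges, and fix a symbol $0\in\cA$. We call a change of values on some leaves {\it invisible} to a tree when it preserves the root value for every assignment to the other leaves. By Lemma \ref{L4}, a change is invisible to $t$ as soon as it preserves the values on $J(t)$ for one assignment to the other leaves.

\noindent{\bf Step (1): Symmetry.}\quad
Let $t^e$ be the subtree with the root edge $e$, and put $J':=\bigcup_{e\in J(t)}J(t^e)$. For a leaf $i$ and $s\in\cA$, consider the values on $J'$ when $i$ has the value $s$ and all other leaves have the value $0$. The list of these values over all $s$ is called the {\it type} of $i$. There are at most $d^{dC^2}$ types.

When two leaves have the same type, the change $(s,0)\to(0,s)$ on them is invisible to $t^e$ for every $e\in J(t)$. Hence, on three leaves of the same type, the changes
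\begin{align*}
(s,s',0)\to(0,s',s)\to(s',0,s)\to(s',s,0)
\end{align*}
preserve the values on $J(t)$. The first and last assignments differ only on the first two leaves. Thus, the change $(s,s')\to(s',s)$ is invisible to $t$. That is, $t$ is symmetric in the leaves of any type having at least three leaves.

\noindent{\bf Step (2): Periodicity.}\quad
Put $K:=d^C$. Consider a type with at least $K$ leaves and a symbol $s\ne0$. For $j=0,\ldots,K$, assign $s$ to the first $j$ leaves of this type and $0$ to all other leaves. Two of these $K+1$ assignments give the same values on $J(t)$. Hence, for some $1\le\ell\le K$, changing $\ell$ particular leaves from $s$ to $0$ is invisible to $t$. By Step (1), this holds for any $\ell$ leaves of this type. Since $\ell$ divides $P:=K!$, the tree depends on these leaves only through the numbers of occurrences of the nonzero symbols modulo $P$.

\noindent{\bf Step (3): Construction of the group.}\quad
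We regard each type with at least $K$ leaves as one class, and each remaining leaf as a class by itself. There are at most $Q:=Kd^{dC^2}$ classes. Let $G:=\ZZ_P^{(d-1)Q}$, with one coordinate for each class and each nonzero symbol. A leaf with the value $s\ne0$ contributes the corresponding unit vector, and a leaf with the value $0$ contributes zero. By Step (2), the sum of the contributions determines the value of $t$. Collecting the leaves that are copies of $X_i$ into $f_i$, we obtain \eqref{sketch}.
\end{proof}

\begin{remark}
The converse of Theorem \ref{T5} is false. On $\FF_2^2$, consider $(x_1,x_2)\circ(y_1,y_2):=(x_1,x_2+x_1y_1)$. Every term is a function of its leftmost variable and one parity of first components, so that \eqref{sketch} holds with $G=\FF_2^3$. However, $w\circ y$ is a latch with $h=y^0=(0,0)$, $u=y^1=(1,0)$, and $v=(1,1)$.
\end{remark}

\section{Application to concrete node operations}\label{S6}

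\subsection{Operations of the one hop relay network}
The binary relay of \cite{HOKC} uses $t(w,y)=w(y+1)$. It is a latch with $h=v=0$, $u=1$, $y^0=0$, and $y^1=1$.

For $d\ge3$, the paper \cite{HOKC} gave systematic pairs $(\varphi^{(3)},\varphi^{(4)})$ of anti-Latin squares, which keep imperfect security under active attacks on the one hop relay network. We number rows and columns from $0$. In every order, row $0$ of $\varphi^{(3)}$ begins with $(0,1)$. Row $1$ for odd $d$, and row $2$ for even $d$, begins with $(1,1)$. Taking these two rows as $y^0$ and $y^1$, we find that $\varphi^{(3)}(y,w)$ is a latch with $h=v=1$ and $u=0$. Hence, Theorems \ref{T2} (ii) and \ref{T3} apply to networks built from any of these relays.

\subsection{Multiplication in a group}
Let $\Omega$ be given by the multiplication of a finite group $H$. Then $\kappa(\Omega)$ is the order of the commutator subgroup $[H,H]$. Indeed, $t(b,y)t(a,y)^{-1}$ does not depend on $y$ modulo $[H,H]$, which gives the upper bound. For the lower bound, take $t=\prod_jz_jy_jz_j^{-1}y_j^{-1}$, where inverses are written as powers. Let $a=(1,\ldots,1)$, and let $b$ run through all elements of $H$, repeated $|H|$ times. Then $t(a,y)=1$ for all $y$, while $t(b,y)$ takes every value in $[H,H]$. Hence, Eve's worst-case gain is $\log|[H,H]|$ per edge and transmission. By Theorem \ref{T4}, every non-abelian group has a latch.

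\subsection{Non-linear operations without latch}
Any set of unary maps has $\kappa=1$. It is not affine when some map has nonempty fibers of different sizes.

For the middle row of Table \ref{TB}, consider the half adder
\begin{align*}
(x_1,x_2)\boxplus(y_1,y_2):=(x_1+y_1,\ x_1y_1)
\end{align*}
on $\FF_2^2$. Let the first bits of $(y,y')$ be $(1,0)$ or $(0,1)$. The term $(z\boxplus y)\boxplus y'$ does not distinguish these two cases when the first bit of $z$ is $0$, but does when it is $1$. Thus, $\kappa>1$. On the other hand, the first bits form a linear network, and the output of a half adder is a function of the first bits of its two inputs. Hence, we obtain a valid $F^*$ by adding to $F$, for each edge of $F$, the two inputs of the half adder, if any, whose output it carries. Thus, $3r$ edges suffice, and there is no latch by Theorem \ref{T2} (ii).

\begin{remark}[Size of the constant]\label{R3}
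The factor in Theorem \ref{T2} (i) must grow at least exponentially in $d$, even for one binary operation. Let $\cA=(\{0,\ldots,D\}\times\FF_2)\cup\{\bot\}$, so that $d=2D+3$. Define $(j,x)\cdot(j,y):=(j+1,xy)$ for $j<D$, and let all other products be $\bot$. Every term with more than $D$ nested products is constant, so that (D2) excludes a latch. Take the complete binary tree of depth $D$ whose lowest products are $z\cdot y_i$ for $i=1,\ldots,2^{D-1}$. When $z=(0,0)$, changing one $y_i$ from $(0,1)$ to $(0,0)$, with all the others equal to $(0,1)$, affects only the edges carrying $y_i$. After Eve overwrites $z$ with $(0,1)$, it affects the output. Hence, the simulation of this attack on two edges needs $2^{D-1}$ edges.
\end{remark}

\section{Conclusion}\label{S7}
We have classified the finite sets of node operations on a finite alphabet according to the reduction of active attacks to passive attacks in acyclic networks. As Theorem \ref{T1}, reduction on the same edges holds exactly under the term condition. As Theorem \ref{T2}, reduction with a bounded number of additional edges holds exactly when there is no latch, and a constant factor is then enough. Otherwise, perfect secrecy against any prescribed number of wiretapped edges gives no guarantee against an active attack on two edges. As Theorems \ref{T4} and \ref{T5}, we have shown in which sense linearity is necessary.

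Two problems remain. The best factor in Theorem \ref{T2} (i) for binary operations lies between the exponential bound of Remark \ref{R3} and our doubly exponential bound in $d$. Also, we have treated only deterministic operations, and the classification for noisy nodes is open.

\end{document}
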